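# Minimax Rates for Online Updating Regressions with an Added Categorical Covariate under Error Moment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A data stream supplies $N$ records of a response and $p$ covariates, followed by $M$ records that also contain a new covariate. If the new covariate is unrestricted, the minimax squared error for the linear regression coefficients is known to be of order $p/M$, however large $N$ is. We show that the answer changes when the new covariate is categorical with a fixed number $K$ of levels, even if its dependence on the old covariates is arbitrary. We assume that the first $K$ conditional moments of the error are constant, which for $K=2$ is the usual homoscedastic model. We also assume bounded coefficients, level frequencies bounded below, sub-exponential errors and a regular continuous design. The minimax squared error for the $p$ original coefficients is then of exact order
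$$\min\{1,\ p/M,\ 1/M+(p/N)^{1/K}\}.$$
Near any given distinct level effects and positive frequencies, $K$ is replaced in the exponent by an explicit integer between $1$ and $K$. This integer is generically $1$, and then about $N/p$ complete records give the oracle rate $p/N$. With only $K-1$ constant moments, the minimax error is at least of order $\min\{p/M,1/\log N\}$. Our estimator has an online updating form, but we do not give a polynomial-time algorithm for it.

## 1 Introduction

The variables recorded in a long-running data stream are often revised. Many of the additions are classifications, such as the cause of a flight delay, a disease subtype or the result of a new test. Just after such a revision, the analyst has a long history without the new variable and a short one with it. It is then natural to ask how much the long history says about the enlarged model.

Suppose that the data arrive in blocks $\mathcal D_1,\mathcal D_2,\ldots$ of independent records from
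$$y=x^T\beta+z^T\theta+\epsilon,\qquad x\in\mathbb R^p. \tag{1.1}$$
The first $N$ records, called *old*, contain only $(x,y)$. The next $M$, called *complete*, contain $(x,z,y)$. For centered covariates, regressing $y$ on $x$ estimates $\beta^0=\beta+B\theta$, where $B=(E[xx^T])^{-1}E[xz^T]$. Lin, Lu and Li (2021) insert an estimate of $B$ in this relation and obtain online updating estimators from all the records. For $\beta$ they report the oracle rate, meaning the rate available had $z$ been recorded from the start. Two difficulties remain when $M$ is much smaller than $N$.

- Their limit theorem for correlated $x$ and $z$ is nondegenerate only if the complete records form a positive fraction of the stream. It therefore does not decide whether old records can improve the rate.
- The matrix $B$ has $p$ rows and is estimated from complete records alone. This costs a squared error of order $p/M$, so the correction breaks down when $M<p$.

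This paper determines how far these difficulties can be overcome when $z$ indicates one of $K$ categories. The probabilities of the categories may be any measurable functions of $x$. The main assumption is that the first $K$ conditional moments of $\epsilon$ are constant. Under this assumption and the regularity conditions of Section 2.1, the results are as follows.

1) The law of an old record determines $\beta$ up to a list of at most $K$ vectors, and $K$ cannot be lowered.

2) The minimax squared error for $\beta$ is of order $\min\{1,p/M,1/M+(p/N)^{1/K}\}$ for all $p,M,N$, with no logarithmic gap. In particular, if $N/p\to\infty$, then $M$ may diverge arbitrarily slowly.

3) Near given distinct effects and positive frequencies, the exponent is $1/j$ for an explicit $j\in\{1,\ldots,K\}$. Every such $j$ occurs, and $j=1$ is generic. For $j=1$ and $N\ge\max(M,p)$, the oracle rate is attainable exactly when $M\gtrsim N/p$.

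4) With one constant moment fewer, old records do not improve the minimax rate once $M\ge p\log(eN)$. In the other direction, when $M\le p$, the term $(p/N)^{1/K}$ remains even for independent standard normal errors.

The main tool is a determinant identity. It shows that $K+1$ coefficient vectors that nearly fit the old records must form a nearly flat simplex. The old records therefore place $\beta$ near an affine subspace of bounded dimension, and the complete records are needed only within that subspace.

We close the introduction with the related literature. Online updating for linear models was developed by Schifano et al. (2016), and extended to added covariates by Wang et al. (2018) and Lin, Lu and Li (2021). Efficiency theory in fixed dimension is given by Robins, Rotnitzky and Zhao (1994) for missing regressors, and by Hu et al. (2022) for external summaries. The closest result is that of Risebrow and Berrett (2026), who find minimax rates under blockwise missingness. For the present pattern, with signal and noise of constant size and no unlabelled records, their rate is $p/M$. Their class of covariates is general, and our results show that categorical structure can remove the factor $p$.

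The old records follow a mixture of regressions whose weights depend on $x$. Such mixtures have been studied in fixed dimension by Huang and Yao (2012), with normal errors and smooth weights, and by Kitamura and Laage (2018). Higher moments are used to handle unobserved regressors by Dong and Lewbel (2011) and Lewbel (2012). To our knowledge, this literature contains neither the list bound nor the rates above.

Several of our devices are borrowed. Annihilating polynomials, Gaussian quadrature and moment matching come from the method of moments for mixtures (Lindsay, 1989; Wu and Yang, 2020). Doss et al. (2023) reduce high-dimensional Gaussian mixtures to a subspace. Resolving an ambiguity with a few complete observations is the idea of Castelli and Cover (1995) and Charikar, Steinhardt and Valiant (2017). We also use maximal volumes (Goreinov and Tyrtyshnikov, 2001), medians of means (Lugosi and Mendelson, 2019) and the small-ball method (Koltchinskii and Mendelson, 2015).

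Section 2 gives the model, the estimator and its updating form. Section 3 states the theorems, Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Models

Fix $K\ge2$. In (1.1), let $z$ take values in the standard basis $\{e_1,\ldots,e_K\}$, so that $\theta$ includes the intercept. Write $\theta_z=z^T\theta$ and $\pi_k=P(z=e_k)$, and let $|\cdot|$ be the Euclidean norm. For a constant $\Lambda\ge1$, let $\mathcal P$ be the class of laws satisfying (1.1) and the following conditions.

**(C1)** For every matrix $U$ with $p$ rows and at most $K$ orthonormal columns, $U^Tx$ has a density bounded by $\xi\mapsto\Lambda e^{-|\xi|/\Lambda}$.

**(C2)** $E[\epsilon\mid x,z]=0$, and $E[\epsilon^l\mid x,z]$ is constant for each $l=2,\ldots,K$.

**(C3)** $|\beta|\le\Lambda$, $|\theta|\le\Lambda$, $\min_k\pi_k\ge1/\Lambda$ and $Ee^{|\epsilon|/\Lambda}\le\Lambda$.

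Only $K$ and $\Lambda$ are known. Put
$$\omega(u)=\prod_{k=1}^K(u-\theta_k),\qquad \kappa_j=\sum_{k=1}^K\pi_k\,\omega^{(j)}(\theta_k),\quad j=1,\ldots,K. \tag{2.1}$$
The *order* of the configuration $(\theta,\pi)$ is the least $j$ with $\kappa_j\ne0$. It exists because $\kappa_K=K!$.

On polynomials of degree at most $K$, the map $A\mapsto EA(\cdot+\epsilon)$ is triangular with unit diagonal, and (C3) bounds its entries. Let $A_*$ be the preimage of $\omega$. Condition (C2) gives $E[A_*^{(j)}(\theta_z+\epsilon)\mid x,z]=\omega^{(j)}(\theta_z)$ for $j\ge0$. Since $\omega(\theta_z)=0$, we obtain the following lemma.

**Lemma 2.1.** *For every law in $\mathcal P$, the polynomial $A_*$ is monic of degree $K$, its coefficients are bounded by a constant $\Lambda'=\Lambda'(K,\Lambda)$, and*
$$E[A_*(y-x^T\beta)\mid x]=0,\qquad EA_*^{(j)}(y-x^T\beta)=\kappa_j. \tag{2.2}$$

**Remark 2.1.**

1) The left sides of (2.2) involve only old variables. For $K=2$, the first equation says that $y-x^T\beta-(\theta_1+\theta_2)/2$ has a constant second moment given $x$.

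2) Isotropic log-concave densities on $\mathbb R^k$ have a common envelope $C_ke^{-c_k|\xi|}$ (see Kim and Samworth, 2016), and projections preserve log-concavity. Hence (C1) holds, with $\Lambda$ free of $p$, for centered log-concave designs whose covariance eigenvalues are bounded above and below. Normal designs of this kind and the uniform law on $[-1,1]^p$ are examples.

3) We do not assume that $E[y\mid x]$ is linear or that $\mathrm{var}(y\mid x)$ is constant.

### 2.2 Reduced models and parameter estimation

Suppose $N\ge2p+3$ and set $\eta=\sqrt{p/N}$. Let $\mathcal A$ be the set of monic polynomials of degree $K$ with coefficients bounded by $\Lambda'$. Let $L=L(K,\Lambda)$ be the integer supplied by Lemma 6.1.

**Step 1: moments of the old records.** Write $d=(x^T,y)^T$, and deal the old records in rotation into $2p+3$ groups. Take a $1/(2L+2K)$-net $\mathcal N$ of the unit sphere of $\mathbb R^{p+1}$ with at most $(1+4L+4K)^{p+1}$ points. For $1\le l\le L+K$, let $m_l(w)$ be the median of the group averages of $(w^Td)^l$. Choose a symmetric $l$-linear form $\widehat T_l$ minimizing
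$$\max_{w\in\mathcal N}|\widehat T_l(w,\ldots,w)-m_l(w)|.$$
These forms define a linear functional $\widehat E$ on polynomials in $d$ of degree at most $L+K$, through
$$\widehat E1=1,\qquad \widehat E\prod_{i=1}^lw_i^Td=\widehat T_l(w_1,\ldots,w_l).$$

**Step 2: a small subspace.** The misfit of a pair $(b,A)$ in (2.2) is measured by
$$D(b,A)=\max_{0\le l\le L}\ \sup_{|w|=1}\big|E[A(y-x^Tb)(w^Tx)^l]\big|.$$
Define $\widehat D$ in the same way from $\widehat E$. For each $j=1,\ldots,K$, call $(b,A)$ a *$j$-candidate* if
$$|b|\le\Lambda,\qquad A\in\mathcal A,\qquad |\widehat EA^{(j)}(y-x^Tb)|\ge1/(2\Lambda).$$
Choose $K$ such candidates to maximize
$$\frac{\mathrm{vol}(b_1,\ldots,b_K)}{\prod_{i=1}^K\{\widehat D(b_i,A_i)+\eta\}^{1/j}}, \tag{2.3}$$
where the numerator is the $(K-1)$-dimensional volume of the simplex with these vertices. The criterion is continuous on a compact set, and we take a measurable maximizer.

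Let $\widehat S_j$ be the affine hull of $b_1,\ldots,b_K$. If the maximum is zero, use instead the affine hull of all candidate vectors, which has dimension at most $K-2$. If there is no candidate, use $\{0\}$. Finally, let $\widehat S$ be the affine hull of $\widehat S_1\cup\cdots\cup\widehat S_K$. Its dimension is less than $K^2$.

**Step 3: the reduced model.** Write $\widehat S=\{\widehat b+\widehat U\gamma\}$, where $\widehat U$ has orthonormal columns. On the complete records, fit
$$y-x^T\widehat b=(\widehat U^Tx)^T\gamma+z^T\theta+\text{error} \tag{2.4}$$
by least squares, taking the solution of least norm. The estimators $\widetilde\beta$ and $\widetilde\theta$ are the projections of $\widehat b+\widehat U\widehat\gamma$ and $\widehat\theta$ onto the balls of radius $\Lambda$.

### 2.3 Online updating forms

Before the change, each group keeps the sums of $d^{\otimes l}$ for $l\le L+K$. Their total size is polynomial in $p$ and does not depend on $N$. Steps 1 and 2 are carried out once, at the change, after which only $\widehat b$ and $\widehat U$ are retained.

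With $s=(x^T\widehat U,z^T)^T$, each later block $\mathcal D_n$ gives the update
$$V_n=V_{n-1}+\sum_{\mathcal D_n}ss^T,\qquad v_n=v_{n-1}+\sum_{\mathcal D_n}s\,(y-x^T\widehat b).$$
Both sums start from zero, and the solution of (2.4) is $V_n^{+}v_n$, where $+$ denotes the pseudoinverse. No raw record is stored, and the result does not depend on how the stream is divided into blocks.

## 3 Theoretical properties

Throughout, $c$ and $C$ are positive constants that do not depend on $p$, $M$ or $N$, and $\asymp$ means equality up to such constants. We first describe what unlimited old data reveal.

**Theorem 3.1.** *Laws in $\mathcal P$ that share the distribution of $(x,y)$ have at most $K$ distinct values of $\beta$. If $\Lambda$ is large enough in terms of $K$, then $K$ distinct values occur for some such distribution, in every dimension $p$.*

The next theorem gives the risk of the estimator.

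**Theorem 3.2.** *Let $N\ge2p+3$ and $M\ge1$. For every law in $\mathcal P$ and every $j$ with $|\kappa_j|\ge1/\Lambda$,*
$$E|\widetilde\beta-\beta|^2+E|\widetilde\theta-\theta|^2\le C\Big\{\frac1M+\Big(\frac pN\Big)^{1/j}\Big\},$$
*where $C=C(K,\Lambda)$. The choice $j=K$ is always allowed.*

**Remark 3.1.**

1) A single estimator satisfies all these bounds. It does not need to know the order.

2) The effects $\theta_k$ need not be distinct. The functions $P(z=e_k\mid x)$ need not be smooth, and they are never estimated.

We now show that the bounds cannot be improved. For a class $\mathcal Q$, let
$$\mathcal R(\mathcal Q)=\inf_{\widehat\beta}\sup_{P\in\mathcal Q}E_P|\widehat\beta-\beta|^2,$$
where $\widehat\beta$ may use all the raw records. Put
$$\Psi_j=\min\Big\{1,\ \frac pM,\ \frac1M+\Big(\frac pN\Big)^{1/j}\Big\}.$$

**Theorem 3.3.** *The following hold for all $p,M,N\ge1$.*

1) *If $\Lambda$ is large enough in terms of $K$, then $\mathcal R(\mathcal P)\asymp\Psi_K$, with constants depending on $K$ and $\Lambda$.*

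2) *Let $(\theta^*,\pi^*)$ have distinct effects, positive frequencies and order $j$. Let $\mathcal P_\tau$ consist of the laws in $\mathcal P$ with $|\theta-\theta^*|+|\pi-\pi^*|\le\tau$. For all large enough $\Lambda$ and small enough $\tau>0$, we have $\mathcal R(\mathcal P_\tau)\asymp\Psi_j$, with constants depending also on $\theta^*,\pi^*$ and $\tau$.*

3) *Every $j\in\{1,\ldots,K\}$ is the order of such a configuration.*

**Corollary 3.1.** *Under the conditions of Theorem 3.3, $\mathcal R(\mathcal P)\to0$ if and only if $M\to\infty$ and $(M+N)/p\to\infty$. If the order is one and $N\ge\max(M,p)$, then $\mathcal R(\mathcal P_\tau)\asymp1/M+p/N$. This is the oracle rate $p/N$ if and only if $M\gtrsim N/p$.*

**Remark 3.2.**

1) The lower bounds use one design, the uniform law on $[-1,1]^p$, and allow unlimited storage. Thus neither knowing the design nor keeping the old records improves the minimax order.

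2) The term $1/M$ is the price of choosing among coefficient vectors that fit the old records equally well. It remains even if the law of $(x,y)$ is known.

Finally, we examine the assumption on the errors. Let $\mathcal P^-$ be defined like $\mathcal P$, but with (C2) required only for moments of order at most $K-1$. Let $\mathcal P^{\rm nor}$ be the subclass of $\mathcal P$ in which $\epsilon\sim N(0,1)$ is independent of $(x,z)$.

**Theorem 3.4.** *Let $\Lambda$ be large enough in terms of $K$.*

1) *We have $c\min\{p/M,1/\log(eN)\}\le\mathcal R(\mathcal P^-)\le Cp/M$. Hence $\mathcal R(\mathcal P^-)\asymp p/M$ when $M\ge p\log(eN)$.*

2) *If $M\le p$, then $\mathcal R(\mathcal P^{\rm nor})\ge c\min\{1,(p/N)^{1/K}\}$.*

**Remark 3.3.** By part 1, homoscedasticity alone gives the improvement for two levels but not for three or more. By part 2, the exponent $1/K$ is not caused by leaving the error law unspecified.

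## 4 Examples

**Example 1.** For a binary covariate, $\kappa_1=(\pi_1-\pi_2)(\theta_1-\theta_2)$. Suppose the two effects differ. The local exponent is then $1$ for unequal frequencies and $1/2$ for equal ones. Take $N\asymp p^{3/2}$ and $M\asymp p^{1/2}$, so that there are far fewer complete records than covariates. The local minimax error is of the oracle order $p^{-1/2}$ in the unbalanced case, and of order $p^{-1/4}$ in the balanced case.

**Example 2.** For three levels with effects $(-1,0,1)$, we have $\kappa_1=2-3\pi_2$ and $\kappa_2=6(\pi_3-\pi_1)$. Theorem 3.3 gives the following terms.

| Frequencies | Order | Term involving $N$ |
|---|---|---|
| $\pi_2\ne2/3$ | 1 | $p/N$ |
| $\pi_2=2/3$, $\pi_1\ne\pi_3$ | 2 | $(p/N)^{1/2}$ |
| $(1/6,2/3,1/6)$ | 3 | $(p/N)^{1/3}$ |

**Example 3.** A closed form is available when $E[z\mid x]=\pi+B^Tx$, which makes the short regression unbiased, as Lin, Lu and Li (2021) assume. Fix $p$ and the law. Let $x$ be centered and bounded with a density, and let all frequencies be positive. Let $\epsilon$ have conditional mean zero, constant conditional variance and a finite fourth moment.

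Put $\delta=B\theta$. Since $\theta_z^2$ is linear in $z$, the function $E[y^2\mid x]$ is affine plus $x^THx$, where
$$H=\beta^0\beta^{0T}-\delta\delta^T.$$
On the old records, regress $y$ on affine functions of $x$ and $y^2$ on quadratic functions of $x$. This estimates $\beta^0$, $H$ and hence $\delta\delta^T$ with error $O_p(N^{-1/2})$.

Let $(\widehat\lambda,\widehat w)$ be the top eigenpair of the estimate of $\delta\delta^T$. Set $\widehat\delta=0$ if $\widehat\lambda\le N^{-1/4}$. Otherwise set $\widehat\delta=\pm\widehat\lambda^{1/2}\widehat w$, with the sign that brings $\widehat\beta^0-\widehat\delta$ closer to least squares on the complete records. The threshold decision, and the sign when $\delta\neq0$, are correct with probability tending to one. Therefore
$$\widehat\beta^0-\widehat\delta-\beta=O_p(N^{-1/2})$$
as $N\to\infty$, however slowly $M\to\infty$. This statement holds at each fixed law and is not uniform.

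## 5 Conclusions and future work

Under (C1)–(C3), old records reduce the estimation of $p$ coefficients to a regression of bounded dimension. The reduction costs $(p/N)^{1/j}$, where $j$ is the order of the configuration, and the remaining regression costs $1/M$. The best of this estimator, least squares on the complete records and the zero estimator is minimax up to constants.

Three questions remain open. Steps 1 and 2 involve an exponentially large net and a nonconvex search, and we do not know which rates are attainable in polynomial time. We have not tracked how the constants depend on $K$. Finally, our lower bounds concern $\beta$, and $\theta$ alone may admit a faster rate than Theorem 3.2 gives.

## 6 Appendix: Proofs

By (C1) and (C3), each fixed moment of $w^Td$ is bounded uniformly over unit vectors $w$. We use this without further comment.

### 6.1 A determinant identity

Let $A_0,\ldots,A_K$ be monic of degree $K$. For $t=(t_0,\ldots,t_K)$, form the square matrix whose row $i$ lists the coefficients of $1,u,\ldots,u^K$ in $A_i(u-t_i)$. Let $G(t)$ be its determinant, and let $g_i(t)$ be the cofactor of the first entry of row $i$. Cofactor expansion gives, for all $u$,
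$$\sum_{i=0}^Kg_i(t)A_i(u-t_i)=G(t). \tag{6.1}$$
We need three properties of these polynomials.

(a) The cofactor $g_i$ does not depend on $t_i$.

(b) Adding the same number to all $t_i$ leaves $G$ and every $g_i$ unchanged. Indeed, translation in $u$ has determinant one on the polynomials of degree at most $K$, and also on their quotient by the constants.

(c) The coefficient of $u^l$ in row $i$ has leading term $\binom Kl(-t_i)^{K-l}$. So the top homogeneous part of $G$ is a nonzero multiple of the Vandermonde product $\prod_{l<l'}(t_l-t_{l'})$. The same holds for $g_i$, with the index $i$ omitted.

Now substitute $t_i=x^Tb_i$ for distinct vectors $b_0,\ldots,b_K$. Let the columns of $U$ be an orthonormal basis of the span of the $b_i-b_0$. By (b) and (c), $G$ and the $g_i$ become **nonzero** polynomials in $\xi=U^Tx$, of degree at most $K^2$.

### 6.2 Four lemmas

**Lemma 6.1.** *There are $L$ and $C$, depending only on $K$ and $\Lambda$, with the following property. Take a law in $\mathcal P$ and $1\le j\le K$. Let $b_0,\ldots,b_K$ be affinely independent, and suppose that for every $i$,*
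$$|b_i|\le\Lambda,\qquad A_i\in\mathcal A,\qquad |EA_i^{(j)}(y-x^Tb_i)|\ge1/(4\Lambda).$$
*If $h_i$ is the distance from $b_i$ to the affine hull of the other vectors, then*
$$1\le C\sum_{i=0}^K\frac{D(b_i,A_i)}{h_i^{\,j}}. \tag{6.2}$$

*Proof.* For a polynomial $f$ on $\mathbb R^K$, let $\|f\|$ be the Euclidean norm of its coefficients. Let $C_0\ge1$ bound the $L^2$ norm of $A^{(j)}(y-x^Tb)$ over $\mathcal P$, $A\in\mathcal A$, $|b|\le\Lambda$ and $j\le K$. Put $\varepsilon=1/(8\Lambda C_0)$.

We first choose $L$. Let $\nu$ be the measure on $\mathbb R^K$ with density $\Lambda e^{-|\xi|/\Lambda}$. For a nonzero polynomial $f$, the finite measure $f^2\nu$ has an exponential moment, so polynomials are dense in $L^2(f^2\nu)$. This space contains $1/f$. Hence some polynomial $q$ satisfies $\int(fq-1)^2d\nu<\varepsilon^2$.

For fixed $q$, this inequality is an open condition on $f$. By compactness, one finite set $\Phi$ of polynomials $q$ serves all $f$ with $\|f\|=1$ and degree at most $K^2$. By (C1), every nonzero $f$ of degree at most $K^2$ therefore has a multiplier $q_f\in\Phi$ with
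$$E\{f(\xi)q_f(\xi)/\|f\|-1\}^2\le\varepsilon^2. \tag{6.3}$$
Set $L=K^2+\max_{q\in\Phi}\deg q$.

Write $D_i=D(b_i,A_i)$. Each monomial on $\mathbb R^K$ is a fixed linear combination of powers of linear forms of the same degree. Thus
$$|E[A_i(y-x^Tb_i)f(\xi)]|\le CD_i\|f\|\qquad\text{whenever }\deg f\le L. \tag{6.4}$$
From now on, norms of polynomials in $t$ are taken after the substitution $t_i=x^Tb_i$, as polynomials in $\xi$. Put $\Gamma=\sum_lD_l\|g_l\|$. Set $u=y$ in (6.1), multiply by $q_G$ and take expectations. By (6.3) and (6.4),
$$\|G\|\le C\Gamma. \tag{6.5}$$

Next, differentiate (6.1) $j$ times in $t_i$. By (a),
$$(-1)^jg_iA_i^{(j)}(u-t_i)=\partial_i^jG-\sum_{l\ne i}(\partial_i^jg_l)A_l(u-t_l). \tag{6.6}$$
There is a unit vector $w_i$ in the range of $U$ such that $w_i^T(b_i-b_l)=h_i$ for all $l\ne i$. A polynomial $f(t)$ with the invariance (b) satisfies $\sum_l\partial_lf=0$. After substitution, its derivative in $x$ along $w_i$ is therefore $h_i\partial_if$. The derivatives of $f$ share the invariance, and differentiation along a unit vector is a bounded operator on polynomials of bounded degree. Hence
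$$\|\partial_i^jf\|\le Ch_i^{-j}\|f\|,\qquad f\in\{G,g_0,\ldots,g_K\}. \tag{6.7}$$

Set $u=y$ in (6.6), multiply by $q_{g_i}$ and take expectations. By (6.3) and the Cauchy–Schwarz inequality, the left side has absolute value at least
$$\|g_i\|\{1/(4\Lambda)-\varepsilon C_0\}=\|g_i\|/(8\Lambda).$$
By (6.4), (6.5) and (6.7), the right side has absolute value at most $Ch_i^{-j}\Gamma$. So for every $i$,
$$h_i^j\|g_i\|\le C\sum_l\frac{D_l}{h_l^j}\,h_l^j\|g_l\|.$$
Choose $i$ to maximize the left side, which is positive, and divide by it. $\square$

Let $T_l$ be the true $l$-th moment form of $d$. Let $\Delta$ be the largest value of $|(\widehat T_l-T_l)(w_1,\ldots,w_l)|$ over $l\le L+K$ and unit vectors $w_i$.

**Lemma 6.2.** *If $N\ge2p+3$, then $E\Delta^4\le C\eta^4$ uniformly over $\mathcal P$.*

*Proof.* The norm of a symmetric multilinear form $T$ on Euclidean space equals $\sup_{|w|=1}|T(w,\ldots,w)|$ (Banach, 1938). On the unit ball, $w\mapsto T(w,\ldots,w)$ is Lipschitz with constant $l$ times that norm. So the norm is at most twice the maximum over $\mathcal N$. The definition of $\widehat T_l$ now gives
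$$\Delta\le4\max_l\max_{w\in\mathcal N}|m_l(w)-E(w^Td)^l|.$$

Let $n_0=2p+3$. Each group has at least $N/(2n_0)$ records. By Chebyshev's inequality, a given group average errs by more than $u\eta$ with probability at most $C/u^2$. The median can do so only if at least half of the independent groups do. Summing over subsets of groups, over $\mathcal N$ and over $l$ gives $P(\Delta>u\eta)\le(C/u)^{n_0}$. Since $n_0\ge5$, integration completes the proof. $\square$

**Lemma 6.3.** *Assume (C1), (C3) and $E[\epsilon\mid x,z]=0$. Apply Step 3 with a fixed affine subspace $S$ of dimension $m$. Then*
$$E|\widetilde\beta-\beta|^2+E|\widetilde\theta-\theta|^2\le C\{(m+1)/M+\mathrm{dist}(\beta,S)^2\}.$$

*Proof.* Let the columns of $U$ be an orthonormal basis of the directions of $S$, and put $s=(x^TU,z^T)^T$. We claim that $P(|a^Ts|\ge c)\ge c$ for every unit vector $a=(w,a')$.

Suppose first that $|w|\le w_0$, for a small constant $w_0\le1/2$. Then $|a'_k|\ge1/(2\sqrt K)$ for some $k$. The event $\{z=e_k,\ |w^TU^Tx|\le1/(4\sqrt K)\}$ has probability at least $1/\Lambda-Cw_0^2\ge1/(2\Lambda)$, which gives the claim. If $|w|>w_0$, then (C1) and a union bound over the levels give $P(|a^Ts|<c)\le2K\Lambda c/w_0\le1/2$ for small $c$.

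The sets $\{|a^Ts|\ge c\}$ are unions of two half-spaces, so they have VC dimension at most $C(m+1)$. Let $Z$ be the largest difference between their empirical and true probabilities. The VC inequality gives $EZ\le C\sqrt{(m+1)/M}$ (Vershynin, 2018, Section 8.3), and bounded differences give $\mathrm{var}(Z)\le1/M$. Hence, outside an event of probability at most $C(m+1)/M$, the matrix $M^{-1}\sum s_is_i^T$ has smallest eigenvalue at least $c^3/2$.

Let $\beta_S$ be the point of $S$ nearest to $\beta$. When the eigenvalue bound holds, the squared distance from the least squares solution to $(\beta_S,\theta)$ is at most
$$C\Big|\frac1M\sum_is_i\epsilon_i\Big|^2+\frac CM\sum_i\{x_i^T(\beta-\beta_S)\}^2.$$
This has expectation at most $C\{(m+1)/M+|\beta-\beta_S|^2\}$. The final projections do not increase the distance to $(\beta,\theta)$, and they bound the loss on the exceptional event. $\square$

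The last lemma is used for the lower bounds. Fix $\theta_1<\cdots<\theta_K$, and let $\zeta\sim N(0,1)$ have density $\phi$. For $\rho\in\mathbb R^K$, put
$$Q_\rho(t)=\sum_k\rho_k\,\omega(\theta_k-t)=\sum_{l=1}^K\frac{(-t)^l}{l!}\sum_k\rho_k\,\omega^{(l)}(\theta_k). \tag{6.8}$$
The order of $(\theta,\pi)$ is the multiplicity of zero as a root of $Q_\pi$. For a probability vector $\rho$, let $R_\rho$ be the law of $(z,y)$ when $z$ has frequencies $\rho$ and $y=\theta_z+\zeta$, with $\zeta$ independent of $z$.

**Lemma 6.4.** *Fix $\rho_*>0$. There are $t_0\in(0,1]$, $C$, and a bounded function $\psi$ supported on $[-1,1]$, with the following property. For every probability vector $\rho$ with entries at least $\rho_*$, and all $|t|,|\lambda|\le t_0$, there is a law $R_{\rho,t,\lambda}$ of $(z,y)$, depending continuously on its parameters, such that:*

(i) *given $z$, the variable $y-t-\theta_z$ has $l$-th moment $E\zeta^l$ for $l<K$, and $K$-th moment $E\zeta^K+\lambda$;*

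(ii) *$|dR_{\rho,t,\lambda}/dR_\rho-1|\le C(|t|+|\lambda|)\le1/2$;*

(iii) *the density of $y$ is its density under $R_\rho$ plus $\{\lambda-Q_\rho(t)\}\psi$.*

*Proof.* Let $\ell_1,\ldots,\ell_K$ be the Lagrange polynomials for the nodes $\theta_k$. Put $\rho_k(t)=\sum_l\rho_l\ell_k(\theta_l-t)$, so that $\rho_k(0)=\rho_k$. For a polynomial $F$,
$$\sum_k\rho_k(t)F(\theta_k+t)-\sum_k\rho_kF(\theta_k)=
\begin{cases}0,&\deg F<K,\\-Q_\rho(t),&F\text{ monic of degree }K.\end{cases} \tag{6.9}$$
The first case follows by interpolating $F(\cdot+t)$. The second follows from the first after subtracting $\omega(\cdot-t)$ from $F$.

Choose bounded functions $\psi_0,\ldots,\psi_K$ on $[-1,1]$ with $\int y^l\psi_i(y)\,dy=1(i=l)$ for $0\le i,l\le K$. Give $(e_k,y)$ the density
$$\rho_k\phi(y-\theta_k)+\sum_{l=0}^Kc_{kl}\psi_l(y),$$
where
$$c_{kl}=\rho_k(t)\{E(\theta_k+t+\zeta)^l+\lambda1(l=K)\}-\rho_kE(\theta_k+\zeta)^l.$$
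By (6.9), $\sum_kc_{kl}$ is zero for $l<K$ and equals $\lambda-Q_\rho(t)$ for $l=K$. So the total mass is one, and (iii) holds with $\psi=\psi_K$.

Also $|c_{kl}|\le C(|t|+|\lambda|)$, and $\rho_k\phi(y-\theta_k)$ is bounded below on $[-1,1]$. This gives positivity and (ii) for small $t_0$. Finally, level $k$ has mass $\rho_k(t)$, and the conditional moments of $y$ at that level are the terms in braces. This gives (i). $\square$

We record two facts about (6.8). First, $\omega',\ldots,\omega^{(K)}$ span the polynomials of degree below $K$. So $\rho\mapsto Q_\rho$ is a linear bijection from $\mathbb R^K$ onto the polynomials of degree at most $K$ that vanish at zero. The coefficient of $(-t)^K$ is $\sum_k\rho_k$.

Second, let $(\theta^H,\pi^H)$ be the nodes and weights of the $K$-point Gaussian quadrature rule for $N(0,1)$. The weights are positive, the rule is exact up to degree $2K-1$, and $\omega$ is the monic Hermite polynomial $He_K$. Hence
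$$Q_{\pi^H}(t)=E\,He_K(\zeta-t)=(-t)^K. \tag{6.10}$$

In all constructions below, $x$ is uniform on $[-1,1]^p$. Condition (C1) then holds for large $\Lambda$ by Remark 2.1. Condition (C3) holds for large $\Lambda$ because the parameters are bounded and the conditional laws either have normal errors or satisfy (ii).

### 6.3 Proofs of the theorems

*Proof of Theorem 3.1.* Suppose that distinct vectors $b_0,\ldots,b_K$ occur. Lemma 2.1 gives monic polynomials $A_i$ with $E[A_i(y-x^Tb_i)\mid x]=0$. Set $u=y$ in (6.1) and condition on $x$. This gives $G(\xi)=0$ almost surely, which is impossible because $G$ is a nonzero polynomial and $\xi$ has a density.

For sharpness, take the effects $\theta^H$. Let $b_1=0,b_2,\ldots,b_K$ be distinct vectors of small $\ell_1$ norm, and define $\rho(x)$ by
$$Q_{\rho(x)}(t)=\prod_{i=1}^K(x^Tb_i-t).$$
By (6.10), $\rho(x)$ is a probability vector uniformly close to $\pi^H$. In model $i$, let $(z,y)$ given $x$ have law $R_{\rho(x),x^Tb_i,0}$. By (i), this model lies in $\mathcal P$ and has $\beta=b_i$. By (iii), the law of $(x,y)$ does not depend on $i$. $\square$

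*Proof of Theorem 3.2.* Expanding into products of linear forms shows that, uniformly over $|b|\le\Lambda$ and $A\in\mathcal A$,
$$|\widehat D(b,A)-D(b,A)|\le C_1\Delta,\qquad |(\widehat E-E)A^{(j)}(y-x^Tb)|\le C_1\Delta.$$
Work on the event $C_1\Delta\le1/(4\Lambda)$. Then $(b_0,A_0)=(\beta,A_*)$ is a $j$-candidate, and every $j$-candidate satisfies the displayed hypotheses of Lemma 6.1.

Suppose that $h_0=\mathrm{dist}(\beta,\widehat S_j)>0$. Then the maximum in (2.3) is positive, and $b_0$ together with the selected $b_1,\ldots,b_K$ is affinely independent. Put $W_i=\{\widehat D(b_i,A_i)+\eta\}^{1/j}$, and let $F_i$ be the volume of the facet opposite $b_i$.

Replacing candidate $i$ by candidate $0$ cannot increase (2.3), so $F_iW_i\le F_0W_0$. Also $F_ih_i=F_0h_0$, since both equal $K$ times the volume of the simplex. Therefore
$$W_i/h_i\le W_0/h_0\qquad\text{for every }i.$$
We have $D(b_i,A_i)\le W_i^j(1+C_1\Delta/\eta)$. Since $D(\beta,A_*)=0$, we also have $W_0^j\le\eta+C_1\Delta$. Substituting in (6.2) gives
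$$h_0^j\le C\eta(1+\Delta/\eta)^2.$$

By Lemma 6.2, the excluded event has probability at most $C\eta^4$, and always $h_0\le2\Lambda$. Another use of Lemma 6.2 gives
$$E\,\mathrm{dist}(\beta,\widehat S)^2\le Eh_0^2\le C\eta^{2/j}=C(p/N)^{1/j}.$$
The subspace $\widehat S$ has dimension below $K^2$ and is independent of the complete records. Lemma 6.3, applied conditionally on the old records, completes the proof. $\square$

*Proof of Theorem 3.3.* For the upper bounds, choose among the zero estimator, Lemma 6.3 with $S=\mathbb R^p$, and Theorem 3.2. The first two suffice when $N<2p+3$. In part 2, $|\kappa_j|\ge1/\Lambda$ throughout $\mathcal P_\tau$ when $\tau$ is small and $\Lambda$ is large.

By (6.10), $(\theta^H,\pi^H)$ has order $K$. For $j<K$, keep these nodes and solve $Q_\pi(t)=(-t)^K+at^j$ with a small $a\ne0$. The solution is a positive probability vector of order $j$. This proves part 3. The lower bound in part 1 follows from that in part 2 at $(\theta^H,\pi^H)$.

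It remains to prove the lower bound in part 2. Order the effects, and apply Lemma 6.4 with nodes $\theta^*$ and $\rho_*=\min_k\pi_k^*/2$.

*The term involving $p$.* We use the following consequence of Fano's inequality (see Tsybakov, 2009). Suppose that for each $|v|\le r$ there is a law $P_v$ with $\beta=v$, and that the Kullback–Leibler divergence of the whole sample from its law under $P_0$ is at most $p\log2$. The ball of radius $r$ contains $16^p$ points that are $r/16$ apart. Any test among them errs with average probability at least
$$1-\frac{(p+1)\log2}{p\log16}\ge\frac12.$$
So the minimax risk is at least $cr^2$.

Put $t=x^Tv$. Under $P_v$, let $(z,y)$ given $x$ have law $R_{\pi^*,t,0}$ if $|t|\le t_0$. Otherwise, let $z$ have frequencies $\pi^*$ and let $y=t+\theta^*_z+\zeta$. By (i), condition (C2) holds with $\beta=v$. By (ii), the marginal frequencies are within $Cr$ of $\pi^*$. Thus $P_v\in\mathcal P_\tau$ for small $r$.

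Condition on $x$, and bound the Kullback–Leibler divergence by the $\chi^2$ divergence. If $|t|\le t_0$, a complete record contributes at most $Ct^2$ by (ii). An old record contributes at most $CQ_{\pi^*}(t)^2\le Ct^{2j}$ by (iii). If $|t|>t_0$, either record contributes at most $t^2/2$, so the same two bounds hold.

Since $x$ is sub-Gaussian, the total divergence is at most $C(Mr^2+Nr^{2j})$. Therefore
$$\mathcal R(\mathcal P_\tau)\ge c\min\{1,p/M,(p/N)^{1/j}\}. \tag{6.11}$$

*The term $1/M$.* Let $\iota=e_K-e_{K-1}$. Then
$$Q_\iota'(0)=\omega'(\theta^*_{K-1})-\omega'(\theta^*_K)\ne0,$$
because the two derivatives have opposite signs. For small $a,s\in(0,1/2)$, define
$$t(x)=s(1+ax_1),\qquad\lambda=sQ_{\pi^*}'(0),\qquad
\rho(x)=\pi^*+\frac{\lambda-Q_{\pi^*}(t(x))}{Q_\iota(t(x))}\,\iota.$$
The numerator is $O(sa+s^2)$, and the denominator has absolute value at least $cs$. So $\rho(x)$ is a probability vector within $C(a+s)$ of $\pi^*$. By linearity, $Q_{\rho(x)}(t(x))=\lambda$.

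Compare the models with conditional laws $R_{\rho(x)}$ and $R_{\rho(x),t(x),\lambda}$. The first has $\beta=0$ and effects $\theta^*_k$. The second has $\beta=(sa,0,\ldots,0)^T$ and effects $\theta_k^*+s$, and it satisfies (C2) because $\lambda$ does not depend on $x$. Both lie in $\mathcal P_\tau$ for small $a$ and $s$.

By (iii), their old records have the same law. By (ii), their $M$ complete records have divergence at most $CMs^2$. Fix $a$ and take $s=c/\sqrt M$. Le Cam's two-point bound gives $\mathcal R(\mathcal P_\tau)\ge c/M$. The larger of this bound and (6.11) is at least $c\Psi_j$. $\square$

*Proof of Corollary 3.1.* Both statements follow from the formula for $\Psi_j$. $\square$

*Proof of Theorem 3.4.* 1) The upper bound is Lemma 6.3. For the lower bound, take $(\theta^H,\pi^H)$, and choose $t_1\in(0,t_0]$ so that $|Q_{\pi^H}(t)|\le t_0$ for $|t|\le t_1$. Put $t=x^Tv$. Use the law $R_{\pi^H,t,Q_{\pi^H}(t)}$ when $|t|\le t_1$. Otherwise use frequencies $\pi^H$ and $y=t+\theta^H_z+\zeta$. By (i), this model lies in $\mathcal P^-$ and has $\beta=v$.

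By (iii), an old record contributes no divergence when $|t|\le t_1$. For $|v|\le r$, the Hoeffding and Cauchy–Schwarz inequalities give $E[t^21(|t|>t_1)]\le Cr^2e^{-c/r^2}$. The total divergence is thus at most $Cr^2(M+Ne^{-c/r^2})$. Apply Fano's inequality with $r^2$ a small multiple of $\min\{p/M,1/\log(eN)\}$.

2) Let $|v|\le r\le1$, $t=x^Tv$ and $h=r^{K/(K+1)}$. Take $\beta=v$, effects $h\theta^H$ and independent standard normal errors. If $|t|\le t_0h$, give $z$ the conditional frequencies $\rho_k(t/h)$ from the proof of Lemma 6.4, with nodes $\theta^H$ and $\rho=\pi^H$. Otherwise use $\pi^H$. A complete record has divergence at most $Cr^2/h^2$ from the model with $v=0$.

Given $x$, an old response is a normal location mixture. Suppose $|t|\le t_0h$, and let $\delta_l$ be the change in the $l$-th moment of its mixing law from the case $v=0$. By (6.9) and (6.10),
$$\delta_l=0\quad(l<K),\qquad|\delta_K|=|t|^K,\qquad|\delta_l|\le2(Ch)^l\quad(l>K).$$
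The reference mixing law has mean zero and variance $h^2\le1$. By Jensen's inequality, the reference density is at least $e^{-1/2}\phi$. The expansion $\phi(y-u)=\phi(y)\sum_lHe_l(y)u^l/l!$ and the orthogonality of the Hermite polynomials then bound the $\chi^2$ divergence by
$$e^{1/2}\sum_l\frac{\delta_l^2}{l!}\le C(t^{2K}+h^{2K+2}).$$
The right side has expectation at most $Cr^{2K}$.

If $|t|>t_0h$, the Kullback–Leibler divergence is at most $t^2/2$. With $l=2K(K+1)$, Markov's inequality gives
$$E[t^21(|t|>t_0h)]\le Cr^2(r/h)^l\le Cr^{2K}.$$
The total divergence is therefore at most $C(Mr^{2/(K+1)}+Nr^{2K})$. When $M\le p$, Fano's inequality applies with $r^2$ a small multiple of $\min\{1,(p/N)^{1/K}\}$. $\square$
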